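# Reaching the Fundamental Limit of Gradient Sparsification with Error Feedback in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2024) map gradients to an alternative space before sparsifying them with error feedback. We determine how much any mapping, or any other code, can achieve. Performance is measured by the mean squared residual that error feedback carries at a load of $R$ nats per round. For i.i.d. mini-batch gradients with covariance $\Sigma$, the optimal residual is asymptotically $(\operatorname{tr}\Sigma^{1/2})^2/(2R)$ whenever $R$ is large but small relative to the batch size and the effective dimension. This holds for every gradient distribution of bounded kurtosis, and Sparse-Binary compression with an explicit linear mapping attains it, constant included. For the outer-product gradient of a layer, the law extends to loads small relative to batch size times width. For wide isotropic layers we also find the exact trade-off beyond this range, as a variational formula in free probability. In contrast, every fixed orthogonal mapping can miss the optimum by a factor nearly as large as the dimension.

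## 1. Introduction

Clients in federated learning (FL) often upload only a few entries of each update and store the remainder for later rounds. This device is called error feedback (Stich et al., 2018; Karimireddy et al., 2019). The stored residual is the part of the computed gradients that the server has yet to apply, and it is the quantity through which compression enters the standard convergence analysis.

Kim et al. (2024) observed that the space in which entries are selected matters. They rotate each layer's gradient into the eigenbases of its input activations and output gradients, and they report large savings.

**Motivation.** Their work does not say how good a space can be. Its analysis uses a worst-case contraction factor, which is the same in all orthogonal spaces. The theory of causal source coding does not answer the question either. Its exact vector formulas are Gaussian, and its entropy-power bounds require a density. A layer gradient is a sum of outer products, and it has no density when the batch is smaller than the width. We therefore ask:

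*What is the smallest residual that any compressor can maintain with a given number of bits, and can sparsification in a suitable space reach it?*

**Goal & Overview.** We compare against all codes, including nonlinear, learned and history-dependent ones. The problem reduces to finding the additive noise of given power that best hides a gradient. At low loads, we show that this depends on the gradient only through its covariance. At high loads the outer-product structure becomes visible, and we compute its effect from the singular values of the noise.

**Main Contribution.**

1. We prove a dimension-free lower bound with the sharp constant for non-Gaussian gradients (Theorem 4.3). A mapped Sparse-Binary compressor matches it (Theorem 3.2 and Corollary 4.4).
2. We find the exact asymptotic trade-off for isotropic layer gradients (Theorem 4.5). It is strictly better than the Gaussian one and shows where the covariance law ends.
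3. We give a nonconvex FL guarantee in which the compression term depends on an effective dimension (Theorem 4.7).
4. We show that fixed orthogonal mappings can be polynomially suboptimal in the long run (Theorem 6.1).

## 2. Preliminaries

### 2.1. Federated Learning

There are $N$ clients, who minimize $F=\frac1N\sum_jF_j$ over $\mathbb R^d$, with $d\ge2$. In round $t$, client $j$ computes a mini-batch gradient $g_{j,t}$ at $w_{t-1}$. The server decodes $\hat g_{j,t}$ and sets $w_t=w_{t-1}-\frac\eta N\sum_j\hat g_{j,t}$. We omit $j$ when discussing one client, whose residual is

$$e_t=\sum_{s\le t}(g_s-\hat g_s),\qquad e_0=0 .$$

Matrix-valued gradients carry the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. For a covariance matrix $\Sigma\neq0$ we write

$$\Lambda=\operatorname{tr}\Sigma^{1/2},\qquad \sigma^2=\operatorname{tr}\Sigma,\qquad d_\Sigma=\Lambda^2/\sigma^2\le d .$$

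We call $d_\Sigma$ the effective dimension.

### 2.2. Gradient Compression

**Definition 2.1 (Code).** Client and server share a random seed $\omega$. In round $t$ the client sends a binary word $M_t$, which is a function of $(\omega,g_1,\dots,g_t)$. It belongs to a prefix-free set determined by $(\omega,M_1,\dots,M_{t-1})$. The output $\hat g_t$ is a function of $(\omega,M_1,\dots,M_t)$.

**Definition 2.2 (Load and error).** The load of a code, in nats, and its error are

$$R=\limsup_{T\to\infty}\frac{\ln2}T\sum_{t\le T}\mathbb E|M_t|,\qquad \mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|e_t\|^2 .$$

For an i.i.d. stream independent of $\omega$, let $\mathcal E^*(R)$ be the infimum of the error at load at most $R$. Let $R^*(D)$ be the infimum of the load at error at most $D$.

A code may depend on the law of the stream. The server can then supply the mean itself, so we take i.i.d. streams to be centered.

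## 3. Proposed Method

### 3.1. Sparsification with a Shaped Return Mapping

The client selects entries in a freshly rotated space. The server maps the message back and then applies a gain that depends on the direction.

**Definition 3.1 (Rotated Sparse-Binary).** Let $s_k(y)\in\{0,\pm1\}^d$ hold the signs of the $k$ entries of $y$ that are largest in magnitude. Let $O$ be a Haar orthogonal matrix drawn from the shared seed. For $x\neq0$, put

$$c(x)=\frac{O^\top s_k(Ox)}{\sqrt k},\qquad \alpha=\frac{\mathbb E\langle c(x),x\rangle}{\|x\|},\qquad q=(d-1)\alpha^2 .$$

The numbers $\alpha$ and $q$ depend only on $(d,k)$. Let $\hat r$ be the unbiased random rounding of $\|x\|$ to an adjacent multiple of $\delta$. Define $\mathcal U(x)=\hat r\,c(x)/\alpha$ and $\mathcal U(0)=0$.

Given $\Sigma\succ0$, we choose

$$\Omega=\frac{\Lambda}{\sqrt q}+\sigma,\qquad K^{-1}=\Omega\Big(\frac{\Sigma^{-1/2}}{\sqrt q}+\frac I\sigma\Big),\qquad \delta=\frac\Omega{\sqrt k}, \tag{1}$$

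and decode $\hat g_t=K\,\mathcal U(e_{t-1}+g_t)$. A direction of variance $\lambda$ is thus corrected at a rate roughly proportional to $\sqrt\lambda$.

**Theorem 3.2.** *Suppose that, given the past, each $g_t$ has mean zero and covariance at most $\Sigma$. Then this code satisfies*

$$\mathcal E\le\Big(1+\frac1{4k}\Big)\Big(\frac\Lambda{\sqrt q}+\sigma\Big)^2,\qquad R\le k\ln\frac{2ed}k+\ln k+3 .$$

*Moreover, $q\ge(2-o(1))\,k\ln(d/k)$ as $d/k\to\infty$.*

The proof is in Appendix A.1.

### 3.2. Application to Communication-efficient FL

**Algorithm 1** FL with a shaped return mapping

```
1: Input: w_0, residuals e_j = 0, gain K and grid δ from Eq. (1)
2: for t = 1, ..., T do
3:   for each client j in parallel, with fresh independent randomness, do
4:     x_j = e_j + g_{j,t}                  // Error feedback
5:     Upload s_k(O x_j) and rounded ‖x_j‖  // Mapping and compression
6:     e_j = x_j − K U(x_j)                 // Error accumulation
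7:   end for
8:   (Server) w_t = w_{t−1} − (η/N) Σ_j K U(x_j); broadcast w_t
9: end for
```

**Remark (Role of the eigenbases).** If $\Sigma=Z\otimes A$, where $Z$ and $A$ are the second moments of the output gradient and the activation, then $K$ is diagonal in the space of Kim et al. (2024). We use that space to allocate correction rates, while the selection takes place in a random space.

## 4. Optimality and Convergence Analysis

### 4.1. The Covariance Law

Let the stream be i.i.d., with $g=\gamma_1+\dots+\gamma_B$ a sum of $B$ i.i.d. centered per-example gradients. Let $\Sigma=\operatorname{Cov}(g)$. Either of the following assumptions suffices.

**Assumption 4.1.** For every $v$, $\ \mathbb E\langle v,\gamma\rangle^4\le\kappa^2(\mathbb E\langle v,\gamma\rangle^2)^2$.

**Assumption 4.2.** The gradient is $\gamma=za^\top$, where $z\sim\mathcal N(0,Z)$ is independent of $a$. The activation satisfies $A=\mathbb E\,aa^\top\succ0$ and $\mathbb E\langle v,a\rangle^4\le\kappa^2(v^\top Av)^2$ for every $v$.

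Assumption 4.1 permits discrete laws and dependent entries. Assumption 4.2 permits non-centered activations. We write $d_Z=(\operatorname{tr}Z^{1/2})^2/\operatorname{tr}Z$ for the effective width.

**Theorem 4.3.** *For every dimension, batch size and $R>0$,*

$$\mathcal E^*(R)\ \ge\ (1-\varepsilon)\frac{\Lambda^2}{2R}-\sigma^2 ,$$

*where $\varepsilon=34\kappa(R/B)^{1/4}$ under Assumption 4.1 and $\varepsilon=2\kappa^2R/(Bd_Z)$ under Assumption 4.2.*

**Corollary 4.4.** *Along any sequence of problems with $R\to\infty$, $R=o(d_\Sigma)$ and $\varepsilon\to0$,*

$$\mathcal E^*(R)=(1+o(1))\,\frac{(\operatorname{tr}\Sigma^{1/2})^2}{2R}. \tag{2}$$

*If also $R/\ln d\to\infty$, the code of Section 3 attains Eq. (2).*

The proofs are in Appendices A.2 and A.3. In this range, a compressor that knows the whole gradient distribution has no first-order advantage over a linear mapping built from $\Sigma$.

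### 4.2. The Exact Limit for Layer Gradients

To see what happens at higher loads, consider an $n\times n$ layer with

$$g=\sum_{b\le B}z_ba_b^\top,\qquad z_b,a_b\sim\mathcal N(0,I_n/n)\ \text{independent}. \tag{3}$$

Here $\Lambda^2=n^2B$. At error $vn$, the covariance law would give $R/(nB)=1/(2v)$.

We need some notation from free probability. Let $\boxplus$ denote free additive convolution, and let $\varsigma_v$ be the semicircle law of variance $v$. Let $\nu_\beta$ be the symmetric free Poisson law, whose $R$-transform is $\beta w/(1-w^2)$. Let $\mathcal M$ consist of the laws $\mu'\boxplus\varsigma_\epsilon$ with $\epsilon>0$ and $\mu'$ symmetric of finite variance. For $\mu\in\mathcal M$, put

$$G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad\chi(\mu)=\iint\ln|x-y|\,\mu(dx)\mu(dy),\qquad m_2(\mu)=\int x^2\mu(dx),$$

$$J_0(\mu)=\int\ln\big|1-G_\mu(x+i0)^2\big|\,\mu(dx),\qquad J_\beta(\mu)=\frac{\chi(\mu\boxplus\nu_\beta)-\chi(\mu)}\beta\quad(\beta>0).$$

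Finally, let $r_\beta$ be the greatest convex minorant on $(0,\infty)$ of

$$v\mapsto\inf\{J_\beta(\mu):\mu\in\mathcal M,\ m_2(\mu)\le v\}.$$

**Theorem 4.5.** *For the stream in Eq. (3), let $n\to\infty$ and $B/n\to\beta\in[0,\infty)$. Then for every $v>0$,*

$$\frac{R^*(vn)}{nB}\longrightarrow r_\beta(v).$$

*Furthermore,*

$$r_0(v)<\frac1{2v},\qquad r_\beta(v)<\frac1{2\beta}\ln\Big(1+\frac\beta v\Big)\quad(\beta>0), \tag{4}$$

*and $r_0(v)\le\ln(1/v)+v/2$ for $v\le1$.*

The proof is in Appendix A.4. The measure $\mu$ describes the singular values of the residual. The right sides of Eq. (4) are the limits for a Gaussian stream with the same covariance.

For $B=o(n)$, the theorem shows that the condition $R=o(nB)$ in Corollary 4.4 cannot be weakened. Once $R$ is comparable to $nB$, Eq. (2) fails. The optimal error then decays at least exponentially in $R/(nB)$, whereas the Gaussian error still decays like $1/R$.

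### 4.3. Convergence

We now let gradients depend on the iterates. The next assumption is a matrix form of the variance and heterogeneity conditions of Kim et al. (2024).

**Assumption 4.6.** $F$ is $L$-smooth and bounded below by $F^*$. Given the past, the $g_{j,t}$ are independent, with means $\nabla F_j(w_{t-1})$ and covariances at most $\Sigma\succ0$. At every point, $\frac1N\sum_j(\nabla F_j-\nabla F)(\nabla F_j-\nabla F)^\top\preceq\Sigma$.

**Theorem 4.7.** *Under Assumption 4.6, if $\eta\le1/(11L\|K^{-1}\|_{\rm op})$, then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{8(F(w_0)-F^*)}{\eta T}+\frac{4\eta L\sigma^2}N+200\,\eta^2L^2\Big(\frac\Lambda{\sqrt q}+\sigma\Big)^2\Big(\frac1N+\frac1q\Big).$$

The proof is in Appendix A.5. With one local step and Top-$k$, the corresponding last term in Theorem 4.3 of Kim et al. has order $\eta^2L^2\sigma^2(d/k)^2$. Ours has order $\eta^2L^2\sigma^2(1+d_\Sigma/q)(1/N+1/q)$.

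## 5. Related Works

**Limits of gradient compression.** Safaryan et al. (2022) bound the bits needed to compress one worst-case vector. Berg Thomsen et al. (2026) give tight analyses of particular error-feedback algorithms. Our lower bounds concern all codes with memory for a given gradient law.

**Choice of space.** Whether the eigenbasis is best for Top-$k$ approximation of one Gaussian vector is a conjecture of Mallat & Zeitouni (2011). Litvak & Tikhomirov (2018) proved it up to a constant. We do not settle that one-shot question. Our code combines ideas with earlier origins: Sparse-Binary messages (Sattler et al., 2019), random rotations (Suresh et al., 2017), coding by extreme coordinates (No & Weissman, 2016), matrix-valued decompression (Safaryan et al., 2021), and damped unbiased compression (Mishchenko et al., 2019).

**Causal source coding.** For Gaussian streams, the expression in Eq. (2) is the low-rate limit of the sequential rate-distortion function (Tatikonda et al., 2004; Tanaka et al., 2017). Kostina & Hassibi (2019) treat non-Gaussian increments through entropy power, which is zero for the gradient in Eq. (3) when $B<n$. Atay et al. (2026) relate the optimal load to a multi-round directed-information problem, up to a logarithmic gap.

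The closest precursor of our reduction, Lemma A.1, is a theorem of Li, Khisti & Mahajan (2018) on smart-meter privacy. The single-letter expression and the posterior-sampling policy are theirs. Our contribution is the evaluation of that expression for high-dimensional gradients.

**Spiked matrices.** The information in a rank-one matrix is known under Gaussian noise (Luneau et al., 2020). Chen et al. (2026) give replica predictions for a specified rotationally invariant noise. To our knowledge, Theorem 4.5 is the first evaluation under the worst noise of given power.

## 6. Further Studies

**Fixed orthogonal mappings.** Top-$k$ applies one threshold to all coordinates. Under error feedback, even a coordinate of very small variance eventually accumulates a residual comparable to this threshold. Concentrating the gradient by a rotation does not prevent that.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $g_t\sim\mathcal N(0,\Sigma)$ be i.i.d., let $\ell=\ln(ed)$, and suppose*

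$$\frac{\sigma^2}{\|\Sigma\|_{\rm op}}\ge C\ell\Big(k+\ln\frac{\sigma^2}{\lambda_{\min}(\Sigma)}\Big).$$

*Run error feedback in any fixed orthonormal basis, with any compressor supported on the $k$ largest entries of its input. Then $\mathcal E\ge d\sigma^2/(Ck\ell)$.*

The proof is in Appendix A.6. It covers both Top-$k$ and Sparse-Binary.

For an example, fix $p\in(0,1)$. Let $\Sigma$ have $m=\lceil d^p\rceil$ eigenvalues equal to $1$ and the rest equal to $(m/d)^2$, and let $k\le m/\ell^2$. Every fixed basis has error at least of order $dm/(k\ell)$, while Theorem 3.2 gives $O(m^2/(k\ell))$. The ratio is at least of order $d^{1-p}$.

**Scope.** Theorem 6.1 is a long-run statement. It does not conflict with the experiments of Kim et al., who periodically rebuild the mapping and reset the residual. Our lower bounds concern the residual of an i.i.d. stream and are not lower bounds on optimization complexity. The proposed code assumes a known covariance bound and uses a dense rotation. We have not analyzed fast structured rotations or run experiments.

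## 7. Conclusion

At low loads, the best residual under error feedback is determined by $\operatorname{tr}\Sigma^{1/2}$, and a linear mapping with Sparse-Binary compression attains it. For wide isotropic layers, this remains true until the load is comparable to batch size times width. Beyond that point the outer-product structure gives a strict gain, which Theorem 4.5 determines exactly.

## A. Appendix

### A.1. Proof of Theorem 3.2

Let $u=x/\|x\|$ and $\alpha_2=\mathbb E\langle c(x),u\rangle^2$. The law of $c(x)$ is invariant under orthogonal maps that fix $x$. Hence $\mathbb Ec=\alpha u$ and

$$\mathbb E\,cc^\top=\alpha_2uu^\top+\frac{1-\alpha_2}{d-1}(I-uu^\top).$$

The quantity $\langle c,u\rangle$ is a 1-Lipschitz function of the uniform unit vector $Ou$. The spherical Poincaré inequality therefore gives $\alpha_2\le\alpha^2+1/(d-1)$. It follows that

$$\mathbb E\,\mathcal U(x)=x,\qquad\mathbb E\,\mathcal U\mathcal U^\top\preceq(\|x\|^2+\delta^2/4)\,(I/q+uu^\top).$$

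By Eq. (1),

$$\frac{\operatorname{tr}K}q+\|K\|_{\rm op}\le\frac\Lambda{\sqrt q\,\Omega}+\frac\sigma\Omega=1,\qquad\operatorname{tr}(K^{-1}\Sigma)=\Omega^2 .$$

Put $V(x)=x^\top K^{-1}x$. We obtain

$$\mathbb E\,\mathcal U^\top K\mathcal U\le\|x\|^2+\delta^2/4,\qquad\mathbb E\,V(x-K\mathcal U(x))\le V(x)-\|x\|^2+\delta^2/4. \tag{5}$$

For later use, allow $g_t$ to have conditional mean $b_t$. Let $x_t=e_{t-1}+g_t$. Convexity of $V$ gives

$$\mathbb EV(x_t)\le\mathbb EV(e_{t-1}+b_t)+\Omega^2\le\mathbb EV(e_{t-1})+\Omega^2+2\,\mathbb E\langle x_t,K^{-1}b_t\rangle .$$

Write $[y]^2=\frac1T\sum_{t\le T}\mathbb E\|y_t\|^2$. Combining this with Eq. (5) and summing over $t$ yields

$$[x]^2\le\Omega^2+\delta^2/4+2[x]\,[K^{-1}b]. \tag{6}$$

When $b_t=0$, we have $\mathbb E\|e_{t-1}\|^2\le\mathbb E\|x_t\|^2$, and the error bound follows.

The signed support takes at most $k\log_2(2ed/k)+1$ bits. The Elias gamma code sends $\hat r/\delta$ in at most $2\log_2(1+\hat r/\delta)+1$ bits. By Eq. (6), the time average of $\mathbb E\hat r/\delta$ is at most $\sqrt{k+1/4}$. Jensen's inequality gives the stated load.

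Finally, write $Ou=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and choose the largest entry in each of $k$ disjoint blocks. Since $\|\xi\|$ is independent of $\xi/\|\xi\|$ and $\mathbb E\|\xi\|\le\sqrt d$,

$$\alpha\ge\sqrt{k/d}\ \mathbb E\max_{i\le\lfloor d/k\rfloor}|\xi_i|=(1-o(1))\sqrt{2(k/d)\ln(d/k)} .\qquad\square$$

### A.2. Reduction to Worst-case Noise

For $D>0$, define

$$\mathcal I(D)=\inf\{I(g;g+Y):\ Y\text{ independent of }g,\ \mathbb E\|Y\|^2\le D\}.$$

Take $Y\sim\mathcal N(0,D\Sigma^{1/2}/\Lambda)$. Gaussian maximality of entropy and $\ln(1+x)\le x$ give

$$\mathcal I(D)\le\Lambda^2/(2D). \tag{7}$$

Mutual information is convex in the channel. Thus $\mathcal I$ is convex, non-increasing and continuous.

**Lemma A.1** (after Li, Khisti & Mahajan, 2018). *For an i.i.d. stream of finite variance,*

$$\mathcal I(D)\le R^*(D)\le\mathcal I(D)+\ln(1+\mathcal I(D))+4 .$$

*Proof.* Consider a code with error at most $D$. Let $\Gamma\sim\mathcal N(0,\epsilon I)$ be independent of everything else. Put

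$$X_t=\Gamma+\sum_{s\le t}g_s,\qquad\mathcal F_t=(\omega,M_1,\dots,M_t),\qquad h_t=h(X_t\mid\mathcal F_t).$$

Then $h(\Gamma)\le h_t\le h(X_t)$, and $h(X_t)=O(\ln t)$. Since $g_t$ is independent of the past,

$$h(X_t\mid\mathcal F_{t-1})-h_{t-1}=I(g_t;g_t+e_{t-1}+\Gamma\mid\mathcal F_{t-1})\ge\mathcal I(\mathbb E\|e_{t-1}\|^2+d\epsilon).$$

On the other hand,

$$h(X_t\mid\mathcal F_{t-1})-h_t=I(X_t;M_t\mid\mathcal F_{t-1})\le(\ln2)\,\mathbb E|M_t| .$$

Subtract, average over $t\le T$, and use convexity. Letting $T\to\infty$ and then $\epsilon\to0$ gives $R\ge\mathcal I(D)$.

For the upper bound, we use the strong functional representation lemma (Li & El Gamal, 2018). With shared randomness, it simulates a channel of mutual information $I_2$ bits exactly, using a prefix code of expected length at most $I_2+\log_2(1+I_2)+5$.

Fix an admissible $Y$, and draw $Y_0$ with the same law from the seed. In round $t$, simulate a sample $\hat g_t$ from the conditional law of $g$ given $g+Y=g_t+Y_{t-1}$. Set $Y_t=Y_{t-1}+g_t-\hat g_t$. By induction, $Y_t$ has the law of $Y$ and is independent of future gradients. The server subtracts $Y_0$ from its first output, so that $e_t=Y_t$ for $t\ge1$. Converting bits to nats completes the proof. $\square$

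Let $S_l=\gamma_1+\dots+\gamma_l$. The chain rule gives $I(S_B;S_B+Y)=\sum_{l\le B}I(\gamma_l;S_l+Y)$. By data processing, the terms do not increase with $l$. Therefore

$$B\,I(\gamma_B;S_B+Y)\le I(S_B;S_B+Y)\le B\,I(\gamma_1;\gamma_1+Y). \tag{8}$$

### A.3. Proof of the Covariance Law

We use the Donsker–Varadhan inequality

$$I(\xi;u)\ge\mathbb Ef(\xi,u)-\ln\mathbb Ee^{f(\xi',u)},$$

where $\xi'$ is an independent copy of $\xi$. The next lemma requires no regularity of the noise.

**Lemma A.2.** *Let $\xi$ be centered with identity covariance and $\mathbb E\langle v,\xi\rangle^4\le\kappa^2\|v\|^4$. Let $u=M\xi+y$, where $M\succeq0$, $\operatorname{tr}M=s>0$, and $y$ is independent of $\xi$. If $\mathbb E\|u\|^2\le s$, then*

$$I(\xi;u)\ge\tfrac s2\,(1-12\kappa s^{1/4}).$$

*Proof.* Note that $\kappa\ge1$. We may assume $\kappa s^{1/4}\le1/12$. Put

$$\rho=s^{1/4},\qquad\theta(x)=\min(1,\rho/\|x\|),\qquad Q=\theta(u)\langle\xi,u\rangle .$$

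Take $f=\ln(1+Q+Q^2/2)$, following the influence function of Catoni (2012). Under the independent coupling, $\mathbb Ee^f\le1+s/2$. Hence

$$I(\xi;u)\ge\mathbb EQ-\mathbb E\psi(Q)-s/2,\qquad\psi(x)=x-\ln(1+x+x^2/2).$$

Differentiation shows that $\psi$ is increasing and that $0\le\psi(x)\le\min(x^3/6,x^2/4)$ for $x\ge0$.

Let $\zeta=\langle\xi,y\rangle/\|y\|$, with $\zeta=0$ if $y=0$. The variable $Q_0=\min(\|y\|,\rho)\,\zeta$ has mean zero, and

$$Q-Q_0=\theta(u)\,\xi^\top M\xi+(\theta(u)-\theta(y))\|y\|\zeta .$$

Since $\theta(x)\|x\|=\min(\|x\|,\rho)$ is 1-Lipschitz, $|\theta(u)-\theta(y)|\,\|y\|\le2\|M\xi\|$. Define

$$\Delta=\xi^\top M\xi+2\|M\xi\|\,|\zeta|,\qquad\mathcal B=\{\max(\|u\|,\|y\|)>\rho\}.$$

Then $|Q-Q_0|\le\Delta$ and $|Q-Q_0-\xi^\top M\xi|\le\Delta\mathbf 1_{\mathcal B}$.

Minkowski's inequality gives $\|\xi^\top M\xi\|_{L^2}\le\kappa s$ and $\|\xi^\top M^2\xi\|_{L^2}\le\kappa s^2$. Also $\mathbb E[\zeta^4\mid y]\le\kappa^2$, so $\|\Delta\|_{L^2}\le3\kappa s$. Since $\mathbb E\|y\|^2\le\mathbb E\|u\|^2\le s$, we have $\mathbb P(\mathcal B)\le2s/\rho^2$. Thus

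$$\mathbb EQ\ge s-3\sqrt2\,\kappa s^{5/4}.$$

Finally, $\mathbb E[|\zeta|^3\mid y]\le\kappa$, so

$$\mathbb E\psi(Q)\le\mathbb E\psi(2|Q_0|)+\mathbb E\psi(2\Delta)\le\tfrac43\kappa s^{5/4}+9\kappa^2s^2 .$$

The three error terms sum to at most $6\kappa s^{5/4}$. $\square$

**Proof of Theorem 4.3.** Fix $D>\mathcal E^*(R)$ and put $D'=D+\sigma^2$. Lemma A.1 gives $\mathcal I(D)\le R$. Let $Y$ be any noise admissible for $\mathcal I(D)$.

*Under Assumption 4.1.* After projecting onto the range of $\Sigma$, write $\gamma_B=(\Sigma/B)^{1/2}\xi$. For $0<s\le\Lambda^2/(BD')$, the vector $u=(s\sqrt B/\Lambda)(S_B+Y)$ satisfies the hypotheses of Lemma A.2. By Eq. (8),

$$R\ge\tfrac{Bs}2(1-12\kappa s^{1/4}).$$

Let $\varepsilon_0=12\kappa(4R/B)^{1/4}$, so that $\varepsilon_0\le\varepsilon/2$. We may assume $\varepsilon<1$. The last display fails when $2R/(B(1-\varepsilon_0))<s\le4R/B$. Hence $\Lambda^2/(BD')\le2R/(B(1-\varepsilon_0))$, which gives $D'\ge(1-\varepsilon)\Lambda^2/(2R)$.

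*Under Assumption 4.2.* Write $\gamma_B=Z^{1/2}\xi a^\top$ with $\xi$ standard Gaussian, and let $\lambda=\operatorname{tr}Z^{1/2}\operatorname{tr}A^{1/2}=\Lambda/\sqrt B$. For $c>0$, put $u=c\,(S_B+Y)A^{-1/2}a$. Independence of $\xi$ and $a$ gives

$$I(\gamma_B;S_B+Y)\ge I(\xi;S_B+Y\mid a)\ge I(\xi;u).$$

We have $\mathbb E\langle\xi,u\rangle=c\lambda$. Minkowski's inequality gives $\mathbb E(a^\top A^{-1/2}a)^2\le\kappa^2(\operatorname{tr}A^{1/2})^2$, so

$$\mathbb E\|u\|^2\le c^2\big(D'+\kappa^2\lambda^2/d_Z\big).$$

Apply Donsker–Varadhan with $f=\langle\xi,u\rangle-\|u\|^2/2$, and optimize over $c$. With Eq. (8), this yields

$$R\ge\frac{B\lambda^2}{2(D'+\kappa^2\lambda^2/d_Z)},$$

which again gives $D'\ge(1-\varepsilon)\Lambda^2/(2R)$. In both cases, let $D\downarrow\mathcal E^*(R)$. $\square$

**Proof of Corollary 4.4.** The condition $R=o(d_\Sigma)$ means $\sigma^2=o(\Lambda^2/R)$. Theorem 4.3, Lemma A.1 and Eq. (7) then give Eq. (2).

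For the explicit code, choose the largest $k$ whose load bound in Theorem 3.2 is at most $R$. Then $k\le R=o(d)$, and consecutive load bounds differ by $O(\ln d)=o(R)$. Hence $q\ge(2-o(1))R$ and $k\to\infty$, and Theorem 3.2 gives the claim. If $\Sigma$ is singular, use $\Sigma+\epsilon I$ in Eq. (1) with $\epsilon$ sufficiently small. $\square$

### A.4. Proof of Theorem 4.5

For an $n\times n$ matrix $X$ with singular values $s_i$, let $\mu_X=\frac1{2n}\sum_i(\delta_{s_i}+\delta_{-s_i})$. Call $X$ *bi-invariant* if its law is unchanged by left and right orthogonal multiplication. Let $W$ have i.i.d. $\mathcal N(0,1/n)$ entries. We use four known facts.

- **(F1)** The operation $\boxplus$ is weakly continuous and adds variances. The transforms $G_s=G_{\mu\boxplus\nu_s}$ satisfy $\partial_sG_s+\frac{G_s}{1-G_s^2}\partial_zG_s=0$ on the upper half-plane (Voiculescu, 1986; Bercovici & Voiculescu, 1993).
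- **(F2)** If $X,X'$ are independent and bi-invariant, and $\mu_X\to\mu$ and $\mu_{X'}\to\mu'$ weakly in probability, then $\mu_{X+X'}\to\mu\boxplus\mu'$. Also $\mu_W\to\varsigma_1$, and $\mu_{S_B}\to\nu_\beta$ when $B/n\to\beta$ (Benaych-Georges, 2007; 2009; 2011).
- **(F3)** If $\mu=\mu'\boxplus\varsigma_\epsilon$, then $G_\mu$ extends continuously to the real line and $|G_\mu|\le\epsilon^{-1/2}$. The density $|\operatorname{Im}G_\mu|/\pi$ has a modulus of continuity depending only on $\epsilon$ (Biane, 1997).
- **(F4)** If $\mu$ is compactly supported and $m_2(\mu)=v$, then $\chi(\varsigma_v)-\chi(\mu)\ge\mathcal W_2(\mu,\varsigma_v)^2/(2v)$, where $\mathcal W_2$ is the Wasserstein distance (Biane & Voiculescu, 2001).

The first lemma computes the entropy of a smoothed noise under a second-moment bound alone.

**Lemma A.3.** *Fix $\epsilon>0$, and let $B/n\to\beta$, allowing $B=0$. Let $Y$ be bi-invariant with $\mathbb E\|Y\|^2=O(n)$. Let $X=Y+\sqrt\epsilon\,W+S_B$, with independent summands. Then, for a constant $c_n$ depending only on $n$,*

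$$h(X)=c_n+n^2\,\mathbb E\chi(\mu_Y\boxplus\varsigma_\epsilon\boxplus\nu_\beta)+o(n^2).$$

*Proof.* For a bi-invariant matrix with ordered singular values $s$, the Jacobian of the singular value decomposition gives

$$h(X)=c_n+h(s)+\mathbb E\sum_{i<j}\ln|s_i^2-s_j^2|. \tag{9}$$

Fix $\rho>0$, and let $\upsilon_1,\dots,\upsilon_n$ be independent and uniform on $[-\rho,\rho]$. Define the continuous kernels

$$f_+(x)=\ln\max(|x|,\rho),\qquad f_-(x)=\mathbb E\ln|x+\upsilon_1+\upsilon_2| ,$$

and put $\chi_\pm(\mu)=\iint f_\pm(x-y)\,\mu(dx)\mu(dy)$. Up to diagonal terms of expected size $O(n)$,

$$n^2\chi_\pm(\mu_X)=\sum_{i<j}\big(f_\pm(s_i-s_j)+f_\pm(s_i+s_j)\big).$$

*Upper bound.* Since $\mathbb E\|s\|^2=O(n)$, we have $h(s)\le O(n)$. Eq. (9) gives

$$h(X)\le c_n+n^2\mathbb E\chi_+(\mu_X)+O(n).$$

*Lower bound.* Realize $X=O_1\operatorname{diag}(s)O_2$ with $O_1,O_2$ Haar and $O_1,O_2,s,\upsilon$ independent. Let $X'=O_1\operatorname{diag}(s+\upsilon)O_2$. The ordered singular values of $X'$ have density at most $n!\rho^{-n}$. By Eq. (9),

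$$h(X')\ge c_n+n^2\mathbb E\chi_-(\mu_X)-O(n\ln n).$$

We compare $h(X')$ with $h(X)$ by the method of Polyanskiy & Wu (2016). The density $p$ of $X$ is a convolution with $\mathcal N(0,\frac\epsilon nI)$. Hence $-\nabla^2\ln p\preceq\frac n\epsilon I$ and $\mathbb E\|\nabla\ln p(X)\|^2\le n^3/\epsilon$. Since $\|X'-X\|^2\le n\rho^2$, Taylor's theorem gives

$$h(X')\le-\mathbb E\ln p(X')\le h(X)+n^2\Big(\frac\rho{\sqrt\epsilon}+\frac{\rho^2}{2\epsilon}\Big).$$

*Passage to the limit.* Put $\tilde\mu=\mu_Y\boxplus\varsigma_\epsilon\boxplus\nu_\beta$. The functionals $\chi_\pm$ are weakly continuous on sets of bounded $m_2$, and

$$|\chi_\pm(\mu)|\le C_\rho+\ln(1+m_2(\mu)). \tag{10}$$

Condition on the singular values of $Y$. Every sequence with $m_2(\mu_Y)\le M$ has a weakly convergent subsequence. Along it, (F1), (F2) and Eq. (10) show that the conditional mean of $\chi_\pm(\mu_X)-\chi_\pm(\tilde\mu)$ tends to zero. This convergence is therefore uniform on $\{m_2(\mu_Y)\le M\}$. By Eq. (10), the complementary event contributes $O(M^{-1}\ln M)$. Hence $\mathbb E\chi_\pm(\mu_X)-\mathbb E\chi_\pm(\tilde\mu)\to0$.

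By scaling, $\int|f_\pm(x)-\ln|x||\,dx=O(\rho)$. The density bound in (F3) gives

$$|\chi_\pm(\tilde\mu)-\chi(\tilde\mu)|=O(\rho/\sqrt\epsilon). \tag{11}$$

Let $n\to\infty$ and then $\rho\to0$. $\square$

Eq. (11) also shows that, for fixed $\epsilon$, $\chi$ is weakly continuous on laws $\mu'\boxplus\varsigma_\epsilon$ of bounded variance.

**Lemma A.4.** *For $\mu\in\mathcal M$, the function $s\mapsto J_0(\mu\boxplus\nu_s)$ is continuous on $[0,\infty)$, and*

$$J_\beta(\mu)=\frac1\beta\int_0^\beta J_0(\mu\boxplus\nu_s)\,ds .$$

*Proof.* Put $\mu_s=\mu\boxplus\nu_s$. By (F1), $\partial_sG_s=\frac12\partial_z\ln(1-G_s^2)$. Integrating in $z$ from $i\infty$ gives

$$\partial_s\int\ln|z-x|\,\mu_s(dx)=\tfrac12\ln|1-G_s(z)^2| .$$

For $y>0$, the right side is harmonic in $z$. It is bounded and jointly continuous on $\{\operatorname{Im}z\ge y\}\times[0,\beta]$.

Let $\chi^y(\mu)=\iint\ln|x-x'+2iy|\,\mu(dx)\mu(dx')$ and $\Phi(w)=\frac1\pi|\operatorname{Im}w|\ln|1-w^2|$. Symmetry of the kernel and the Poisson formula give

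$$\frac d{ds}\chi^y(\mu_s)=\int\ln|1-G_s(x+2iy)^2|\,\mu_s(dx)=\int_{\mathbb R}\Phi(G_s(x+iy))\,dx. \tag{12}$$

Because $|1-w^2|\ge|\operatorname{Im}w|$, the function $\Phi$ extends continuously to $w=\pm1$. On bounded sets it is $O(|w|^2)$. Thus $G\mapsto\int\Phi(G)$ is continuous under uniformly bounded $L^2$ convergence.

By (F3), the densities of $\mu_s$ are uniformly bounded. So $G_s(\cdot+iy)$ is bounded in $L^2\cap L^\infty$, uniformly in $s$ and $y$, and it converges in $L^2$ as $y\to0$. Integrate Eq. (12) over $s$ and let $y\to0$ to obtain the identity.

The densities are also equicontinuous and weakly continuous in $s$. They are therefore continuous in $L^1$, and hence in $L^2$. The Hilbert transform is bounded on $L^2$, so $s\mapsto G_s(\cdot+i0)$ is $L^2$-continuous. This proves continuity of $J_0(\mu_s)$. $\square$

**The limit for $\beta>0$.** Write $\mathcal I_B$ for $\mathcal I$ at batch size $B$. By Lemma A.1 and Eq. (7), it suffices to find the limit of $\mathcal I_B(vn)/(nB)$. Applying Lemma A.3 with batch sizes $B$ and $0$ gives

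$$\frac1{nB}\,I(S_B;S_B+Y+\sqrt\epsilon\,W)=\mathbb EJ_\beta(\mu_Y\boxplus\varsigma_\epsilon)+o(1). \tag{13}$$

Given $\mu=\mu'\boxplus\varsigma_\epsilon$ with $m_2(\mu)\le v$, choose a bi-invariant $Y$ whose singular values are lower quantiles of $|x|$ under $\mu'$. Then $\mu_Y\to\mu'$ and $m_2(\mu_Y)\le m_2(\mu')$. Eq. (13) shows that $J_\beta(\mu)\ge0$ and that $\limsup\mathcal I_B(vn)/(nB)\le J_\beta(\mu)$. This upper limit is convex in $v$, so it is at most $r_\beta(v)$. By Lemma A.4, also $J_0\ge0$. Every $r_\beta$ with $\beta\ge0$ is therefore finite, continuous and non-increasing.

Conversely, take any noise with $\mathbb E\|Y\|^2\le vn$. Multiply it on both sides by independent Haar matrices and add $\sqrt\epsilon\,W$. Since $S_B$ is bi-invariant, neither operation increases the mutual information. Eq. (13) and Jensen's inequality give

$$\liminf\frac{\mathcal I_B(vn)}{nB}\ge r_\beta(v+\epsilon).$$

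Let $\epsilon\to0$.

**The limit for $\beta=0$.** Since $\mathbb E\|S_B\|^2=B$, Eq. (8) gives

$$\mathcal I_1(D+B)\le\mathcal I_B(D)/B\le\mathcal I_1(D). \tag{14}$$

Use this first with the auxiliary batch size $\lfloor\tau n\rfloor$, where $0<\tau<v$. The case already proved yields

$$r_\tau(v)\le\liminf\frac{\mathcal I_1(vn)}n\le\limsup\frac{\mathcal I_1(vn)}n\le r_\tau(v-\tau).$$

Lemma A.4 implies $r_\tau(v)\ge r_0(v+\tau)$, so the lower limit is at least $r_0(v)$. It also implies $J_\tau(\mu)\to J_0(\mu)$ as $\tau\to0$. The upper limit is thus at most $J_0(\mu)$ whenever $m_2(\mu)<v$. Being convex and continuous in $v$, it is at most $r_0(v)$. Eq. (14) and continuity of $r_0$ extend the result to every $B=o(n)$.

**The explicit bounds.** The fourth moment of $\varsigma_v\boxplus\nu_\beta$ exceeds that of $\varsigma_{v+\beta}$ by $\beta$. By (F4),

$$\Delta(\beta):=\chi(\varsigma_{v+\beta})-\chi(\varsigma_v\boxplus\nu_\beta)>0 .$$

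Since $\chi(\varsigma_{v+\beta})-\chi(\varsigma_v)=\frac12\ln(1+\beta/v)$, this proves Eq. (4) for $\beta>0$. For $\beta\le1$ the supports are uniformly bounded, so (F4) even gives $\Delta(\beta)\ge c_v\beta^2$ with $c_v>0$.

Eq. (7) gives $r_0(v)\le1/(2v)$ everywhere. Suppose that equality holds at some $v$. Convexity then forces $r_0(v+s)\ge\frac1{2v}-\frac s{2v^2}$. By Lemma A.4,

$$\Delta(\beta)\le\int_0^\beta\Big(\frac1{2(v+s)}-r_0(v+s)\Big)ds=O(\beta^3),$$

which is a contradiction for small $\beta$.

Finally, at $x=2\sqrt v\cos\phi$ we have $G_{\varsigma_v}(x+i0)=e^{-i\phi}/\sqrt v$. For $v\le1$,

$$J_0(\varsigma_v)=\frac1\pi\int_0^\pi\ln\Big|1-\frac{e^{-2i\phi}}v\Big|\,(1-\cos2\phi)\,d\phi=\ln\frac1v+\frac v2 .\qquad\square$$

### A.5. Proof of Theorem 4.7

Bars denote client averages. Let $\ell=\|K^{-1}\|_{\rm op}\ge1$, and let $P$ be the left side of the theorem. Put $\bar{\mathcal E}=\frac1T\sum_{t<T}\mathbb E\|\bar e_t\|^2$.

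The virtual iterate $\tilde w_t=w_t-\eta\bar e_t$ satisfies $\tilde w_t=\tilde w_{t-1}-\eta\bar g_t$. Smoothness and $\eta L\le1/2$ give

$$\mathbb EF(\tilde w_t)\le\mathbb EF(\tilde w_{t-1})-\frac\eta4\mathbb E\|\nabla F(w_{t-1})\|^2+\frac{\eta^3L^2}2\mathbb E\|\bar e_{t-1}\|^2+\frac{\eta^2L\sigma^2}{2N}.$$

Summing over $t$,

$$P\le\frac{4(F(w_0)-F^*)}{\eta T}+\frac{2\eta L\sigma^2}N+2\eta^2L^2\bar{\mathcal E}. \tag{15}$$

Let $v_j=\nabla F_j-\nabla F$. The matrix $\frac1N\sum_jv_jv_j^\top\preceq\Sigma$ has rank at most $N$. Therefore $\frac1N\sum_j\|\Sigma^{-1/2}v_j\|^2\le N$, and

$$\frac1N\sum_j\|K^{-1}v_j\|^2\le2\Omega^2(1+N/q).$$

Eq. (6) gives $[x_j]^2\le\frac52\Omega^2+4[K^{-1}\nabla F_j]^2$. Averaging over clients,

$$\frac1N\sum_j[x_j]^2\le\Big(\frac{21}2+\frac{8N}q\Big)\Omega^2+4\ell^2P .$$

The clients use independent randomness, and $K\preceq I$. By Eq. (5),

$$\mathbb EV(\bar e_t)\le\mathbb EV(\bar x_t)-\mathbb E\|\bar x_t\|^2+\frac1{N^2}\sum_j\big(\mathbb E\|x_{j,t}\|^2+\delta^2/4\big).$$

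The conditional covariance of $\bar g_t$ is at most $\Sigma/N$. Repeating the derivation of Eq. (6) gives

$$[\bar x]^2\le\frac2N\Big(\frac54\Omega^2+\frac1N\sum_j[x_j]^2\Big)+4\ell^2P\le24\,\Omega^2\Big(\frac1N+\frac1q\Big)+12\ell^2P .$$

The conditional mean of $\bar x_t$ is $\bar e_{t-1}+\nabla F(w_{t-1})$. Hence

$$\bar{\mathcal E}\le2[\bar x]^2+2P\le48\,\Omega^2(1/N+1/q)+26\ell^2P .$$

Insert this into Eq. (15). Since $52\eta^2L^2\ell^2<1/2$, the term containing $P$ can be absorbed on the left. $\square$

### A.6. Proof of Theorem 6.1

Work in the chosen basis, with coordinate variances $\sigma_1^2\ge\dots\ge\sigma_d^2$. Put $r=\sigma^2/\|\Sigma\|_{\rm op}$. Since $\sum_{j\le d}1/j\le\ell$, some $j$ satisfies $j\sigma_j^2\ge\sigma^2/\ell$. This index has $j\ge r/\ell\ge Ck$. Define

$$m=\lfloor j/(16k)\rfloor,\qquad\theta=\sqrt m\,\sigma_j/4 .$$

For $C\ge16$ we have $\sigma^2/(512k\ell)\le\theta^2\le\sigma^2$. Call a round *good* if at least $k$ entries of $x_t=e_{t-1}+g_t$ exceed $\theta$ in magnitude.

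**Most rounds are good.** For $t\ge m$, condition on $e_{t-m}$ and let $y=e_{t-m}+\sum_{s=t-m+1}^tg_s$. The vectors $y$ and $x_t$ differ in at most $k(m-1)$ entries. Consider the 1-Lipschitz function

$$\phi(y)=\Big(\sum_{i\le j}\min\{(|y_i|-\theta)_+,\theta\}^2\Big)^{1/2}.$$

If round $t$ is not good, then $\phi(y)\le\theta\sqrt{km}\le\theta\sqrt j/4$.

For $i\le j$, the Gaussian $y_i$ has standard deviation at least $4\theta$. Thus $\mathbb P(|y_i|\ge2\theta)\ge1/2$, and $\mathbb E\phi^2\ge j\theta^2/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi\le m\|\Sigma\|_{\rm op}$. Since $j\theta^2/(m\|\Sigma\|_{\rm op})\ge r/(16\ell)$, it follows that $\mathbb E\phi\ge\theta\sqrt j/2$ for $C\ge64$. Gaussian concentration now gives, for large $C$,

$$\mathbb P(\text{round }t\text{ is not good})\le e^{-r/(512\ell)}\le\frac{\lambda_{\min}(\Sigma)}{4\sigma^2}\le\frac{\sigma_i^2}{4\theta^2}\quad\text{for every }i. \tag{16}$$

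**Every coordinate accumulates error.** Fix a smooth $f:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $f(x)=x^2$ on $[-\frac12,\frac12]$. Let $c_0=\|f''\|_\infty$. In a good round, only entries of magnitude above $\theta$ are modified. Hence $f(e_{t,i}/\theta)\ge f(x_{t,i}/\theta)$ for every $i$.

For fixed $u\in\mathbb R$, the heat equation gives

$$\mathbb Ef\Big(\frac{u+g_{t,i}}\theta\Big)-f\Big(\frac u\theta\Big)=\frac{\sigma_i^2}{2\theta^2}\int_0^1\mathbb Ef''\Big(\frac{u+\sqrt s\,g_{t,i}}\theta\Big)ds .$$

The integral is always at least $-c_0$. Since $\sigma_i^2/\theta^2\le512/C$, it is at least $1$ when $|u|\le\theta/4$ and $C$ is large.

Let $p_i(T)=\frac1T\sum_{t<T}\mathbb P(|e_{t,i}|>\theta/4)$. Sum the increments of the bounded sequence $\mathbb Ef(e_{t,i}/\theta)$ and apply Eq. (16). This gives

$$1-(1+c_0)\,p_i(T)\le\tfrac12+o(1).$$

Therefore $\liminf_Tp_i(T)\ge1/(2(1+c_0))$ for every $i$, and

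$$\mathcal E\ge\frac{d\,\theta^2}{32(1+c_0)}\ge\frac{d\sigma^2}{Ck\ell}$$

for a sufficiently large absolute constant $C$. $\square$
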